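# Exact Maximum Likelihood Estimation of Stationary Probability Measures: Consistency and Sharp Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper extends Sagara's existence and consistency theorem for the exact maximum likelihood estimator (MLE) of a stationary ergodic process from finitely many process laws to infinite and nonparametric families. In a compact family of ergodic laws with continuous likelihoods, the MLE is strongly consistent if an envelope condition and a one-sided mixing condition hold near each non-isolated false parameter. We then determine which bounds $a(\ell)$ on the strong mixing coefficients guarantee consistency. Put $S(n)=\sum_{\ell\le n}1/\log(1/a(\ell))$. For compact continuous families with the envelope condition on arbitrary observation spaces, the guarantee holds if and only if $S$ is bounded. For closed families on finite observation spaces, it holds if and only if $S(2^n)^2-S(n)^2\to0$, which is strictly weaker. Geometric mixing is not enough, even for binary data.

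*Mathematics Subject Classification (2020):* Primary 62G20; Secondary 62M09, 62F12.

*Key words:* MLE; Consistency; Exact likelihood; Ergodicity; Strong mixing.

## 1 Introduction

This paper studies the MLE computed from the exact likelihood of a stationary ergodic process. Sagara (2004, Theorem 3.1) established its existence and consistency for dominated estimation sets that are relatively compact in total variation. Distinct ergodic laws are mutually singular, so such a set contains only finitely many process laws. We improve the theorem in two ways.

First, we admit compact families with continuous likelihoods, which may be infinite-dimensional. The additional hypotheses, an envelope condition and a one-sided mixing condition, concern only non-isolated false parameters. They are therefore void in Sagara's case.

Second, we find exactly which rates of strong mixing guarantee consistency. The answer on arbitrary observation spaces, under the envelope condition, differs from the answer on finite ones. In the finite case the MLE is consistent even at some rates for which the likelihood ratio need not decay exponentially.

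The classical result for independent observations is due to Wald (1949). Choirat, Hess, and Seri (2003) treat ergodic data through a pseudolikelihood. For the exact likelihood, Leroux (1992) treats finite-state hidden Markov models. The most general results known to us are those of Douc, Moulines, Olsson, and van Handel (2011) and McGoff, Mukherjee, Nobel, and Pillai (2015). The former requires a hidden Markov chain with a bounded multi-step transition density, and the latter a product inequality across gaps of fixed length. Both also assume that false laws are exponentially separated from the true one. We make none of these three assumptions. Section 4 gives a fuller comparison.

Section 2 describes the model. Section 3 states the results and applies them, and Section 4 discusses the methods and their sources. Section 5 contains auxiliary results, and Section 6 proves the theorems.

## 2 Description of the Problem

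Let $(\boldsymbol X,\mathscr T)$ be a measurable space. Let $X_1,X_2,\dots$ be the coordinates of $\boldsymbol X^\infty$ and $T$ the shift. A *law* is a probability measure on $\boldsymbol X^\infty$. We write $X_I=(X_i)_{i\in I}$ and identify sets and functions on $\boldsymbol X^n$ with their lifts to $\boldsymbol X^\infty$. Put $\|\mu-\lambda\|_m=\sup_{B\in\mathscr T^m}|\mu(B)-\lambda(B)|$.

For a stationary law $\mu$ and $\ell\ge1$, define

$$\alpha_\mu(\ell)=\sup|\mu(A\cap B)-\mu(A)\mu(B)|,\qquad \alpha^+_\mu(\ell)=\sup\{\mu(A\cap B)-e^{\ell}\mu(A)\mu(B)\}.$$

The suprema run over $t\ge1$, $A\in\sigma(X_1,\dots,X_t)$ and $B\in\sigma(X_{t+\ell},X_{t+\ell+1},\dots)$. Let $\beta_\mu(\ell)$ be the supremum over $t$ of the total variation distance between the joint law of these two groups of coordinates and the product of their laws. Then $0\le\alpha^+_\mu\le\alpha_\mu\le\beta_\mu$.

A *rate* is a nonincreasing sequence $a(\ell)\in[0,1)$. With $1/\infty=0$, we associate with it

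$$s(\ell)=\log\frac1{a(\ell)},\qquad S(x)=\sum_{1\le\ell\le x}\frac1{s(\ell)}.$$

### 2.1 Maximum Likelihood Estimation of Probability Measures

A *probability model* is a family of laws $\mu_\theta$ indexed by a metric space $\Theta$, together with finite densities $f_n(\cdot\,;\theta)$ of $(X_1,\dots,X_n)$ with respect to $\sigma$-finite measures $\nu_n$. In the nonparametric case, $\Theta$ is itself a set of laws. The true law is $P=\mu_{\theta^*}$, and we put

$$\Theta_0=\{\theta\mid\mu_\theta=P\},\qquad L_n(\theta)=\frac{f_n(X_1,\dots,X_n;\theta)}{f_n(X_1,\dots,X_n;\theta^*)}.$$

An *MLE* is a measurable map $\theta_n:\boldsymbol X^n\to\Theta$ that maximizes $f_n(x;\cdot)$ for each $x$. Estimators $\theta_n$ are *consistent* if $\|\mu_{\theta_n}-P\|_m\to0$ for every $m$, $P$-a.s.

For ergodic laws, convergence in total variation on all of $\boldsymbol X^\infty$ means that $\mu_{\theta_n}=P$ eventually. This fails already for a coin with irrational bias, so it cannot be the general requirement.

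### 2.2 Regular and Admissible Probability Models

**Definition 2.1.** A probability model is *regular* if $\Theta$ is compact, every $\mu_\theta$ is stationary and ergodic, and $\theta\mapsto f_n(x;\theta)$ is continuous for all $n$ and $x$.

**Definition 2.2.** A regular model is *admissible* if the following conditions hold at every non-isolated $\theta\notin\Theta_0$.

**(E)** We have $\nu_n=\nu^n$ for a probability measure $\nu$. For every $\varepsilon>0$ there exist:

- a neighborhood $U$ of $\theta$;
- a measurable $G\ge1$ with $E_P\log G(X_1)\le\varepsilon$ and $\nu(G>1+\varepsilon)\le\varepsilon$;
- a measurable $\kappa(x,y)$, bounded away from $0$ and $\infty$, with $\int\kappa(x,y)\nu(dx)=1$ for all $y$,

such that

$$f_n(x;\theta')\le\prod_{i=1}^nG(x_i)\cdot E_{\theta'}\prod_{i=1}^n\kappa(x_i,X_i)\qquad\text{for all }n,\ x\text{ and }\theta'\in U.\tag{2.1}$$

**(M)** There is a rate $a$ with bounded $S$ such that $\alpha^+_{\mu_{\theta'}}\le a$ for all $\theta'$ in a neighborhood of $\theta$.

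Condition (E) plays the part of Wald's envelope condition. It always holds for finite $\boldsymbol X$, and Proposition 3.1 gives a general criterion. Replacing a $\sigma$-finite $\nu$ by an equivalent probability measure does not change the MLE.

As for (M), the inequality $\mu(A\cap B)\le\sqrt{\mu(A)\mu(B)}$ shows that every stationary law has $\alpha^+_\mu(\ell)\le e^{-\ell}$. This rate gives the harmonic series for $S$. Thus (M) asks for little more than a logarithmic gain in the exponent of a bound that always holds.

## 3 Main Results

### 3.1 Existence and Consistency of the MLE

**Theorem 3.1.** *In an admissible probability model the following hold.*

(i) *An MLE exists for every $n$.*

(ii) *For every open $V\supset\Theta_0$, we have $\sup_{\theta\notin V}L_n(\theta)\to0$, $P$-a.s. Hence every sequence of MLEs converges to $\Theta_0$ a.s. and is consistent. If $\Theta_0$ is open, then a.s. $\mu_{\theta_n}=P$ eventually.*

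(iii) *If* (E) *and* (M) *also hold at the isolated points outside $\Theta_0$, the supremum in* (ii) *decays exponentially. Estimators that maximize the likelihood up to a factor $e^{o(n)}$ are then consistent as well.*

**Remark 3.1.** Sagara's estimation set induces finitely many laws, and by his Definition 2.2(v) only the true measure induces the true law. Take these laws as $\Theta$, with one version of the densities for each. All points are isolated, so (i) and (ii) give his theorem, including convergence in total variation.

### 3.2 Sharp Mixing Rates

**Theorem 3.2.** *For a rate $a$, the following are equivalent.*

(a) *$S$ is bounded.*

(b) *On every observation space, MLEs are consistent in every regular model that satisfies* (E) *and $\alpha_{\mu_\theta}\le a$ at all $\theta$.*

*If* (a) *fails, there is a counterexample to* (b) *with $\boldsymbol X=[0,1)$, countable $\Theta$, an i.i.d. true law, and $\beta_{\mu_\theta}\le a$ for all $\theta$.*

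For finite $\boldsymbol X$, let $\mathscr A_a(\boldsymbol X)$ be the set of all stationary laws with $\alpha_\mu\le a$. It is compact in the weak topology, because $\alpha_\mu(\ell)$ is a supremum over cylinder sets. The likelihood of $\mu$ is the probability $\mu(x)$ of the observed word.

**Theorem 3.3.** *For a rate $a$, the following are equivalent.*

(a) *$S(2^n)^2-S(n)^2\to0$.*

(b) *For every finite $\boldsymbol X$, every closed $\mathscr A\subset\mathscr A_a(\boldsymbol X)$ and every $P\in\mathscr A$, MLEs over $\mathscr A$ are consistent.*

*If* (a) *fails, there is a counterexample to* (b) *with countable $\mathscr A$, an i.i.d. uniform true law, and $\beta_\mu\le a$ for all $\mu\in\mathscr A$. If the sequence in* (a) *is unbounded, one can take $\boldsymbol X=\{0,1\}$.*

In both counterexamples, every MLE converges a.s. to a false i.i.d. law along a fixed subsequence. Thus even consistency in probability fails.

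**Remark 3.2.** The rates $\exp(-\ell\log^{1+\eta}(\ell+1))$ with $\eta>0$ satisfy both conditions. Geometric rates and the rate $1/(\ell+1)!$ admit binary counterexamples.

The two conditions differ. Let $n_0=0$ and $n_{k+1}=2^{n_k}$, and put $s(\ell)=kn_k$ for $n_{k-1}<\ell\le n_k$. For $n$ in that range, $S(n)\sim\log k$ and $S(2^n)-S(n)\le2/k$. So $S$ is unbounded, yet Theorem 3.3(a) holds. For such rates the exponential decay in Theorem 3.1(iii) can fail on $\{0,1\}$ (Remark 6.1), although the exact MLE is consistent.

### 3.3 Parametric and Nonparametric Applications

**Proposition 3.1.** *Let $\nu_n=\nu^n$ for a probability measure $\nu$, and let $\boldsymbol Z$ be a compact metric space. Let $g:\boldsymbol X\times\boldsymbol Z\to[0,\infty)$ be measurable in $x$ and continuous in $z$, with $E_P\log^+\max_zg(X_1,z)<\infty$. Suppose that for each $\theta'$ near $\theta$ there is a $\boldsymbol Z$-valued process $(Z_i)$ with $\int g(x,Z_i)\nu(dx)=1$ a.s. and*

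$$f_n(x;\theta')=E\prod_{i=1}^ng(x_i,Z_i)\qquad\text{for all }n\text{ and }x.$$

*Then* (E) *holds at $\theta$.*

**Example 3.1 (Discrete observations).** Let $\boldsymbol X$ be finite, or countable with $X_1$ of finite entropy under $P$. Choose $\nu$ of full support with $\nu(x)\ge P(X_1=x)/2$. Take the one-point compactification of $\boldsymbol X$ as $\boldsymbol Z$, and $g(x,z)=1_{\{x=z\}}/\nu(x)$. Then (E) holds everywhere, and only (M) has to be checked.

**Example 3.2 (Wald (1949)).** In a regular i.i.d. model, $\alpha^+=0$. Let $\boldsymbol Z$ be a closed neighborhood of $\theta$ and $Z_i\equiv\theta'$, and choose $\nu$ to be at least half the true marginal. The moment condition then follows from $E_P\log^+\max_{\theta'\in\boldsymbol Z}L_1(\theta')<\infty$. This is Wald's theorem for compact parameter spaces.

**Example 3.3 (Latent Gaussian processes with unknown spectrum).** Fix $C>1$ and a modulus of continuity $\omega$ with $\int_0^1\omega(u)\,du/u<\infty$. Let $\Theta$ consist of all means in $[-C,C]$ paired with all spectral densities $\varphi$ on the circle that have modulus $\omega$ and satisfy $1/C\le\varphi\le C$. It is compact in the uniform metric. Let $(Z_i)$ be the corresponding stationary Gaussian process. Given $(Z_i)$, let the $X_i$ be independent and of one of the following types:

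- probit with index $Z_i$;
- Poisson with mean $e^{Z_i}$;
- centered normal with variance $e^{Z_i}$, on $\boldsymbol X=\mathbb R\setminus\{0\}$.

Take $\boldsymbol Z=[-\infty,\infty]$, and let $\nu$ be uniform, geometric or Cauchy, respectively. Then $\log^+\max_zg(x,z)$ is $O(1)$, $O(1+x)$ or $O(1+|\log|x||)$, so (E) holds. The likelihood is continuous, since it is the expectation of a bounded continuous function of $(Z_1,\dots,Z_n)$.

Let $\rho(\ell)$ be the largest correlation between linear combinations of the past and the future of $(Z_i)$ at distance $\ell$. Subtracting from $\varphi$ a trigonometric polynomial of degree less than $\ell$ leaves these covariances unchanged (Kolmogorov and Rozanov (1960)). Jackson's approximation theorem therefore gives $\rho(\ell)=O(\omega(1/\ell))$, uniformly on $\Theta$.

Nelson's (1973) inequality states that $E[HH']\le\|H\|_{1+\rho}\|H'\|_{1+\rho}$ for functions of two jointly Gaussian families with largest correlation $\rho$. Applied to conditional probabilities given $(Z_i)$, it yields $\mu(A\cap B)\le u^{1/(1+\rho)}$, where $u=\mu(A)\mu(B)$. This bound exceeds $e^\ell u$ only when it is below $e^{-\ell/\rho}$. Hence $\alpha^+(\ell)\le e^{-\ell/\rho(\ell)}$, and (M) follows from $\sum\omega(1/\ell)/\ell<\infty$.

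The observed processes are mixing, hence ergodic. The exact MLE over this infinite-dimensional family therefore exists and is consistent.

## 4 Comments on the Technique

The closest earlier result is Theorem 3.1 of McGoff et al. (2015). The basic case of their product condition is $\mu(A\cap B)\le C\mu(A)\mu(B)$ across a fixed gap. In that case $\alpha^+$ vanishes from some lag on, and our Theorem 3.1 shows that no separation hypothesis is needed in regular models satisfying (E). Example 3.3 requires no fixed-gap inequality at all.

Our theorem does not formally contain theirs, which allows constants that depend on the data. Nor does it contain that of Douc et al. (2011), which covers geometrically ergodic hidden chains. Our counterexamples show that geometric mixing alone cannot replace the structure assumed there. Theorems 3.2 and 3.3 characterize rates, and they are not criteria for an individual model.

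Condition (M) is essentially the upper half of condition (S), which Bryc and Dembo (1996) introduced for large deviations. The dyadic arrangement of gaps in Lemma 5.1 follows their method and the Cantor sets of Merlevède, Peligrad, and Rio (2009), who use it to bound Laplace transforms. Raquépas (2022) gives a related subadditive theorem with gaps. The additional difficulty here is that the likelihood is maximized after the sample is seen, so bounds for one law at a time do not suffice.

Several other devices are borrowed. The martingale argument at isolated points is Sagara's. Bounding relative entropy by a test follows Douc et al., and Lemma 5.2(ii) adapts Algoet and Cover (1988). Summing the maximized likelihood over all words goes back to Shtarkov (1987). Our counterexamples contain laws tailored to the sample, in the tradition of Bahadur (1958). Their building block, a tensor power of a signed measure of mass zero, is a classical way to make variables dependent while all proper subfamilies remain independent.

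Informally, the threshold in Theorem 3.3 balances two quantities. A false law pays about $n/S(n)$ in log-likelihood to imitate $P$ for $n$ steps. It can gain about $n(S(n)-S(\log n))$ by fitting the particular sample, since on a finite space only blocks longer than $\log n$ can be overfitted.

## 5 Auxiliary Results

Let $v(i)$ be the exponent of $2$ in the integer $i\ge1$. For a rate $a$, put

$$\Delta(M,y)=\frac1M+2\sum_{\ell:\ s(\ell)<y}\frac1{\max\{s(\ell),M\}}.$$

If $S$ is bounded, then $\Delta(M):=\Delta(M,\infty)\to0$ as $M\to\infty$, by dominated convergence.

**Lemma 5.1.** *Let $a$ be a rate tending to $0$, let $m,k\ge1$ be integers, and let $M>0$. There are successive intervals $I_1,\dots,I_k$ of $m$ integers each, the first starting at $1$, whose gaps have total length $\Gamma\le2kM\Delta(M,2kM)$, with the following property. If $\mu$ is stationary and the measurable functions $F_i:\boldsymbol X^m\to(0,\infty)$ satisfy $\sup F_i\le e^M\inf F_i$, then*

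$$E_\mu\prod_{i=1}^kF_i(X_{I_i})\le C\prod_{i=1}^kE_\mu F_i.$$

*Here one can take $C=e^{2\Gamma}$ if $\alpha^+_\mu\le a$, and $C=2^k$ if $\alpha_\mu\le a$.*

*Proof.* For $j\ge1$, let $\ell_j$ be the least $\ell$ with $s(\ell)\ge2^jM$, so that $\ell_j=1+\#\{\ell\mid s(\ell)<2^jM\}$. Leave a gap of length $\ell_{1+v(i)}$ after $I_i$. At most $2k/2^j$ indices $i<k$ have $1+v(i)=j$, and none unless $2^j<2k$. Thus

$$\Gamma\le2kM\sum_{j\ge1:\ 2^j<2k}\frac{\ell_j}{2^jM}\le2kM\Delta(M,2kM),$$

by exchanging the sums over $j$ and $\ell$.

Normalize so that $e^{-M}\le F_i\le1$. Consider the indices $i\le k$ in a dyadic group $(p2^j,(p+1)2^j]$, when both halves of the group contain such indices. Let $H$ and $H'$ be the products over the two halves. They are separated by a gap of length $\ell_j$, and $EH\,EH'\ge e^{-2^jM}\ge a(\ell_j)$. If $\alpha^+_\mu\le a$, integration over level sets gives

$$E[HH']\le e^{\ell_j}EH\,EH'+a(\ell_j)\le e^{2\ell_j}EH\,EH'.$$

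If $\alpha_\mu\le a$, it gives $E[HH']\le2EH\,EH'$. Splitting recursively uses each gap exactly once. ∎

**Lemma 5.2.** *In a regular model the following hold.*

(i) *If $\theta\notin\Theta_0$, there are $B_n\in\mathscr T^n$ with $P(B_n)\to1$ and $\mu_\theta(B_n)\to0$. Moreover, $L_n(\theta)\to0$, $P$-a.s.*

(ii) *If $\nu_n=\nu^n$ for a probability measure $\nu$, then for every $m$, $P$-a.s.,*

$$\liminf_n n^{-1}\log f_n(X;\theta^*)\ge m^{-1}E_P\log f_m(X;\theta^*).$$

*Proof.* (i) Some cylinder has different probabilities under the two laws. By Birkhoff's theorem, its empirical frequency defines suitable sets $B_n$. Since $E_P[L_n(\theta)1_{B_n}]\le\mu_\theta(B_n)$, we have $L_n(\theta)\to0$ in probability. It is a nonnegative supermartingale, so it converges a.s.

(ii) For $0\le u<m$, let $p_{n,u}$ be the product of $f_m(\cdot\,;\theta^*)$ over the blocks $(u+im,u+(i+1)m]$ contained in $[1,n]$. It is a probability density, so $P(p_{n,u}\ge n^2f_n(X;\theta^*))\le n^{-2}$. By the Borel–Cantelli lemma and averaging over $u$, eventually

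$$\log f_n(X;\theta^*)\ge\frac1m\sum_{t=0}^{n-m}\log f_m(T^tX;\theta^*)-2\log n.$$

The negative part of $\log f_m$ is $P$-integrable, because $\nu$ is a probability measure. Birkhoff's theorem gives the claim. ∎

In the next two lemmas, $s$ is finite and nondecreasing with $s(\ell)\ge\ell$, and $L\ge12$ and $J\ge1$ are integers. Put

$$\sigma(L,J)=\sum_{\ell\ge2L,\ s(\ell)\le2^J}\frac1{s(\ell)},\qquad \Psi(L,J)=\Big(\frac1{\log2}+\frac{\sigma(L,J)}{64}\Big)^{-1}.$$

Let $d_i=\delta_{1\cdots1}-\delta_{0\cdots0}$, a signed measure on $\{0,1\}^{2^i}$.

**Lemma 5.3.** *There are probability measures $\lambda_j$ on $\{0,1\}^{2^j}$, $0\le j\le J$, with $\lambda_0(1)=2^{-L}$ and the following properties.*

(a) *For $j\ge1$, the difference $\pi_j=\lambda_j-\lambda_{j-1}\otimes\lambda_{j-1}$ is either zero or a multiple of $d_i^{\otimes2^{j-i}}$ for some $0\le i\le j-3$. In the latter case,*

$$\sum_x|\pi_j(x)|\le\exp\big(-s(2^{i+1}L)-L/2-2^j\big).$$

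(b) *$-\log\lambda_J(1\cdots1)\le2^J(L\Psi(L,J)+8)$.*

*Proof.* **Construction.** Put $c_0=L\log2$ and $i_0=-1$, and write $b_j=c_j/2^j$. Given $c_{j-1}$, let $i_j$ be the largest $i\ge0$ with $s(2^{i+1}L)\le c_{j-1}$, or $-1$ if there is none. Call $j$ *active* if $i_j>i_{j-1}$ and $b_{j-1}>8$. For active $j$, set

$$\gamma_j=2^{i_j}b_{j-1}/4,\qquad c_j=2c_{j-1}-\gamma_j,\qquad \pi_j=e^{-c_j}d_{i_j}^{\otimes2^{j-i_j}}.$$

Otherwise set $\gamma_j=0$, $c_j=2c_{j-1}$ and $\pi_j=0$. In both cases let $\lambda_j=\lambda_{j-1}\otimes\lambda_{j-1}+\pi_j$.

For active $j$ we have $2^{i_j+1}L\le c_{j-1}<2^{j-1}L$. Hence $i_j\le j-3$ and $c_j\ge\frac{31}{16}c_{j-1}$. It follows that $c_j$ increases, that $b_j$ is nonincreasing with $b_j\ge7$, and that $i_j$ increases strictly along the active levels.

For active $j$ we also have $s(2^{i_j+1}L)\le c_{j-1}$, $L/2\le c_{j-1}/4$ and $2^j\le c_{j-1}/4$. Since $\sum|\pi_j|\le\exp(2^j-c_j)$, the bound in (a) follows.

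**Positivity.** We prove by induction that $\lambda_j\ge0$ and $\lambda_j(1\cdots1)\ge e^{-c_j}$. Only an active $j$ needs an argument. Write $i=i_j$, and call a word *coarse* if it is a concatenation of constant runs of length $2^i$. The measure $\pi_j$ has mass zero, is supported on coarse words, has absolute value $e^{-c_j}$ on them, and is positive at $1\cdots1$. It therefore suffices to show that

$$(\lambda_{j-1}\otimes\lambda_{j-1})(x)\ge e^{-c_j}\qquad\text{for coarse }x\ne1\cdots1.\tag{5.1}$$

Let $h<j$ be active. A constant or coarse word of length $2^h$ has an even number of zero runs when cut into runs of length $2^{i_h}$. So $\pi_h\ge0$ on such words. Thus $\lambda_h\ge\lambda_{h-1}\otimes\lambda_{h-1}$ on them for all $1\le h<j$. In particular,

$$\lambda_i(0\cdots0)\ge\lambda_0(0)^{2^i}\ge e^{-2^i}\ge e^{-c_i/2}.$$

The active levels have distinct values of $i_u$, and $b_{u-1}\le b_i$ for $u>i$. Therefore $\sum_{i<u\le j}\gamma_u\le c_i/2$.

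We claim that for $i\le h<j$ and coarse $x\neq1\cdots1$ of length $2^h$,

$$-\log\lambda_h(x)\le c_h-\frac{c_i}2+\sum_{i<u\le h}\gamma_u\le c_h.\tag{5.2}$$

The case $h=i$ was just shown. For the step to $h$, one half of $x$ differs from $1\cdots1$ and satisfies (5.2) at level $h-1$. The other half has probability at least $e^{-c_{h-1}}$, whether or not it equals $1\cdots1$. Since $2c_{h-1}=c_h+\gamma_h$, we obtain (5.2). The same step at $h=j$ gives (5.1).

**Proof of (b).** If $b_{J-1}\le8$, then $c_J\le8\cdot2^J$ and we are done. Otherwise every $j\le J$ with $i_j>i_{j-1}$ is active. For such $j$,

$$\frac L{b_j}-\frac L{b_{j-1}}\ge\frac{2^{i_j}L}{8c_{j-1}}\ge\frac1{64}\sum_{2^{i_{j-1}+2}L\le\ell<2^{i_j+2}L}\frac1{s(\ell)},$$

because $s(\ell)>c_{j-2}\ge c_{j-1}/2$ in this range. The ranges cover $[2L,2^{i_J+2}L)$, and $s(2^{i_J+2}L)>c_{J-1}>2^J$. Summing gives $L/b_J\ge1/\Psi(L,J)$. ∎

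**Lemma 5.4.** *Let $n=2^JL$, and let $w\in\{0,1\}^n$ be a concatenation of words of length $L$ from a set $W$. There is a stationary binary process $Y$ with $\beta(\ell)\le e^{-s(\ell)-L/2}$ for all $\ell$, such that $(Y_1,\dots,Y_L)$ is uniform and*

$$-\frac1n\log\Pr(Y_{[1,n]}=w)\le\Psi(L,J)+\frac{11+\log(L|W|)}L.\tag{5.3}$$

*Proof.* Let $\xi_t$, $t\in\mathbb Z$, be i.i.d., with $\xi_t=*$ with probability $1-1/L$ and $\xi_t=h$ with probability $2^{-h-1}/L$ for $h\ge0$. For $0\le j\le J$, call $[t,t+2^jL)$ a *node of level $j$* if:

- $\xi_t$ is an integer at least $j$;
- $\xi_{t+pL}=v(p)$ for $1\le p<2^j$;
- $\xi=*$ at its other sites.

A node of level $j\ge1$ is the union of two nodes of level $j-1$. A node of level $h$ that starts at a later site inside it must start at $t+pL$ with $2^h\mid p$. Hence nodes are nested or disjoint. Nodes of level $0$ are *leaves*.

Given $\xi$, assign bits to the leaves, independently over maximal nodes, using $\lambda_j$ on a maximal node of level $j$. Each leaf also draws an independent uniform *target* from $W$. On a leaf with bit $1$, $Y$ equals the target. On a leaf with bit $0$, $Y$ is an independent uniform word different from the target. Outside the leaves, $Y$ consists of fair coin tosses. This defines a stationary process.

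Since $\sum_{p<2^J}v(p)=2^J-J-1$ and $(1-1/L)^{L-1}\ge1/e$, the interval $[1,n]$ is a node with probability at least $(4eL)^{-2^J}$. Its targets spell $w$ with probability $|W|^{-2^J}$. Lemma 5.3(b) now gives (5.3).

Next consider, given $\xi$, the effect of deleting a maximal node from the list of nodes. For a leaf there is no effect, since $\lambda_0(1)=2^{-L}$ makes its word uniform. At level $j\ge1$, the law of the bits changes by $\pi_j$. Suppose $\pi_j\ne0$ and let $i$ be as in Lemma 5.3(a). Because $d_i$ has mass zero, the deletion does not change the law of $Y$ on any set of sites that misses one of the subnodes of level $i$.

There are at least eight such subnodes, and $[1,L]$ meets at most two. Deleting all nodes that meet $[1,L]$, from the top down, shows that $Y_{[1,L]}$ is uniform.

Finally, observe $Y$ on $(-\infty,t]\cup[t+\ell,\infty)$, and put $t'=t+\lfloor\ell/2\rfloor$. Delete, from the top down, the nodes containing both $t'$ and $t'+1$. There is at most one of each level. In the resulting process the two sides of this cut are independent, because each is built from the $\xi$ and the auxiliary randomness on its own side.

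If $\ell\ge2^{i+1}L$, the subnode of level $i$ containing $t'$ is unobserved, so the deletion has no effect. Otherwise $s(\ell)\le s(2^{i+1}L)$, and the observed law changes by at most $e^{-s(\ell)-L/2-2^j}$. Summing over $j\ge3$, the observed law is within $\frac13e^{-s(\ell)-L/2}$ of a product measure. It is therefore within three times this distance of the product of its own marginals. ∎

## 6 Proofs of the Theorems

### 6.1 Proof of Theorem 3.1

A function that is measurable in $x$ and continuous on a compact metric space $\Theta$ has a measurable maximizer (Aliprantis and Border (2006, Theorem 18.19)). This proves (i).

By Scheffé's lemma, $\theta\mapsto\mu_\theta$ is continuous for each $\|\cdot\|_m$. Since an MLE has $L_n(\theta_n)\ge1$, the claims about estimators follow from those about the supremum. By compactness of $\Theta\setminus V$, it suffices to find for each $\theta\notin\Theta_0$ a neighborhood $U$ with $\sup_UL_n\to0$ a.s., exponentially when (E) and (M) hold at $\theta$.

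For isolated $\theta$, the convergence is Lemma 5.2(i). Now assume (E) and (M) at $\theta$. For $\varepsilon$, $G$ and $\kappa$ as in (E), define

$$q_n(x;\theta')=E_{\theta'}\prod_{i=1}^n\kappa(x_i,X_i),\qquad D_n=E_P\log\frac{f_n(X;\theta^*)}{q_n(X;\theta)}.$$

Each $q_n$ is a probability density bounded away from $0$ and $\infty$.

**Step 1: $D_n$ grows linearly, uniformly for small $\varepsilon$.** Choose $M\ge5$ with $\Delta(M)\le1/16$. By Lemma 5.2(i), choose $m_0\ge M$ and $B\in\mathscr T^{m_0}$ with $P(B)\ge3/4$ and $\mu_\theta(B)\le e^{-M}$. By (2.1),

$$\int_{B^c}q_{m_0}(\cdot\,;\theta)\,d\nu^{m_0}\ge(1+\varepsilon)^{-m_0}\big[1-e^{-M}-m_0\,\mu_\theta(G(X_1)>1+\varepsilon)\big].$$

The marginal of $\mu_\theta$ is absolutely continuous with respect to $\nu$. Hence there is $\varepsilon_0>0$ such that $\int_Bq_{m_0}\,d\nu^{m_0}\le2e^{-M}$ whenever $\varepsilon\le\varepsilon_0$.

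Let $F=1_B+e^{-M}1_{B^c}$, and take the intervals of Lemma 5.1 for $(m_0,k,M)$. They have $\Gamma\le kM/8$ and lie in $[1,n]$, where $n=2km_0$. Put $H(x)=\prod_iF(x_{I_i})$. The function

$$\tilde F(y)=\int F(x)\prod_{j=1}^{m_0}\kappa(x_j,y_j)\,\nu^{m_0}(dx)$$

takes values in $[e^{-M},1]$, and $E_\theta\tilde F\le3e^{-M}$. Lemma 5.1 gives

$$\int Hq_n(\cdot\,;\theta)\,d\nu^n=E_\theta\prod_i\tilde F(X_{I_i})\le e^{kM/4}(3e^{-M})^k.$$

By Jensen's inequality,

$$D_n\ge E_P\log H-\log\int Hq_n(\cdot\,;\theta)\,d\nu^n\ge k(M/2-\log3)\ge k.$$

With $c=1/(2m_0)$, we thus have $D_m\ge cm$ for all multiples $m$ of $2m_0$ and all $\varepsilon\le\varepsilon_0$.

**Step 2: a uniform upper bound.** Fix $\varepsilon\le\min\{\varepsilon_0,c/4\}$ and corresponding $U,G,\kappa$, with $U$ inside the neighborhood in (M). Choose $K\ge1$ with $|\log\kappa|\le K$. Then choose a multiple $m$ of $2m_0$ so large that $\eta=\Delta(2Km)$ satisfies $16K^2\eta\le\varepsilon$. By continuity in $\|\cdot\|_m$, we can shrink $U$ so that $q_m(x;\theta')\le e^{\varepsilon m}q_m(x;\theta)$ for all $x$ and all $\theta'\in U$. Put $h=\log q_m(\cdot\,;\theta)$, so that $|h|\le Km$.

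For large $n$, let

$$k=\Big\lfloor\frac{n-m}{m(1+4K\eta)}\Big\rfloor,\qquad R=n-km\le4K\eta n+2m.$$

Take the intervals of Lemma 5.1 for $(m,k,2Km)$. Then $\Gamma\le4K\eta km$, and the translates $I_i+u$ lie in $[1,n]$ for $0\le u<m$. For each $u$, bound $\kappa$ by $e^K$ at the $R$ uncovered sites, and apply the lemma to the products of $\kappa$ over the translated intervals. For all $x\in\boldsymbol X^\infty$ and $\theta'\in U$, this gives

$$\log q_n(x;\theta')\le KR+8K\eta n+\varepsilon n+\sum_{i=1}^kh(x_{I_i+u}).$$

The $km$ intervals $I_i+u$ have distinct starting points in $[1,n]$. Averaging over $u$ therefore yields

$$\log q_n(x;\theta')\le2KR+8K\eta n+\varepsilon n+\frac1m\sum_{t=0}^{n-1}h(T^tx).$$

Apply (2.1) and Birkhoff's theorem to $h$ and $\log G$. Then, $P$-a.s.,

$$\limsup_n\frac1n\log\sup_{\theta'\in U}f_n(X;\theta')\le\frac{E_Ph}m+3\varepsilon.$$

By Lemma 5.2(ii) and Step 1,

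$$\limsup_n\frac1n\log\sup_UL_n\le-\frac{D_m}m+3\varepsilon\le-\frac c4.\qquad∎$$

### 6.2 Proof of Proposition 3.1

Let $0<\eta<1$ and $\bar g(x)=\max\{1,\max_zg(x,z)\}$. Since $C(\boldsymbol Z)$ is separable, $\boldsymbol X$ has a countable measurable partition on whose cells $x\mapsto g(x,\cdot)$ oscillates by at most $\eta$ in the uniform norm. Choose finitely many cells $A_j$ of positive $\nu$-measure whose union $A$ satisfies

$$\nu(A^c)\le\eta,\qquad E_P\big[1_{A^c}(X_1)\log(\bar g(X_1)/\eta)\big]\le\eta.$$

Let $G=1+\eta$ on $A$ and $G=(1+\eta)\bar g/\eta$ on $A^c$, and put

$$\kappa(x,y)=\frac1{1+\eta}\Big[\eta+1_{A^c}(y)+\sum_j\frac{1_{A_j}(x)1_{A_j}(y)}{\nu(A_j)}\Big].$$

Whenever $g(\cdot,z)$ is a probability density, we have $g(x,z)\le G(x)\int\kappa(x,y)g(y,z)\nu(dy)$ for all $x$. On $A$ this follows from the oscillation bound, and on $A^c$ from $\kappa\ge\eta/(1+\eta)$. Taking products and expectations gives (2.1). The other requirements of (E) hold with $\varepsilon=2\eta$. ∎

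### 6.3 Sufficiency in Theorems 3.2 and 3.3

If $S$ is bounded, both statements (b) follow from Theorem 3.1 and Example 3.1. It remains to treat a finite $\boldsymbol X$ when $S\to\infty$ and $S(2^n)^2-S(n)^2\to0$.

In this case $\ell/s(2\ell)\le S(2\ell)-S(\ell)\to0$, so $s(\ell)/\ell\to\infty$. Consequently all laws in $\mathscr A$ are ergodic, $S(y)=O(\log y)$, and $s(\ell)<y$ implies $\ell\le y$ for large $y$.

Fix $Q\in\mathscr A\setminus\{P\}$. Choose a word $z$, of length $r$, and numbers $p,\varepsilon\in(0,1)$ with $Q(z)<p$ and $p+5\varepsilon<P(z)$. Let $U=\{\mu\in\mathscr A\mid\mu(z)<p\}$. By compactness, it suffices to show that $\sup_UL_n\to0$ a.s. Write $\Phi(y)$ for the number of occurrences of $z$ in a word $y$, and put

$$m=\lfloor\sqrt{\log n}\rfloor,\qquad M=m(1+\log|\boldsymbol X|),\qquad\tau=\frac\varepsilon{6S(n)}.$$

Two applications of $y\mapsto2^y$ carry $\lfloor\sqrt m\rfloor$ beyond $n^2$ for large $n$. Hence $S(n^2)^2-S(\sqrt m)^2\to0$. It follows that $S(n)=O(\log m)$, that $\tau\to0$ and $\tau\sqrt m\to\infty$, and that

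$$\Delta_n:=\Delta(M,n^2)\le\frac{1+2\sqrt m}M+2\big(S(n^2)-S(\sqrt m)\big)=o(\tau).\tag{6.1}$$

All estimates below hold for large $n$, uniformly in $\mu\in U$.

**Step 1: the cost of imitating $P$.** We show that

$$E_\mu\exp\big(\tau\Phi(X_{[1,m]})\big)\le e^{\tau m(p+3\varepsilon)}.\tag{6.2}$$

Let $M_1=2/\varepsilon$, $N=\lfloor M_1/\tau\rfloor$ and $k_1=\lceil m/N\rceil$. Then $N\to\infty$ and $k_1M_1\sim\tau m$. The variable $\Phi(X_{[1,N]})/N$ lies in $[0,1]$ and has mean at most $p$. Its variance tends to zero uniformly, because $a(\ell)\to0$. Therefore $F=e^{\tau\Phi}$ on $\boldsymbol X^N$ satisfies $1\le F\le e^{M_1}$ and $E_\mu F\le2e^{M_1p}$.

Take the intervals of Lemma 5.1 for $(N,k_1,M_1)$. Together with their gaps they cover $[1,m]$, so

$$\Phi(X_{[1,m]})\le\sum_i\Phi(X_{I_i})+k_1r+\Gamma.$$

Moreover $\Gamma\le2k_1M_1(1+2S(n))$, which gives $\tau\Gamma\le\varepsilon k_1M_1$. By the lemma, the logarithm of the left side of (6.2) is at most

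$$k_1(\log4+M_1p+\tau r+\varepsilon M_1)\le k_1M_1(p+2\varepsilon).$$

This proves (6.2).

**Step 2: the gain from maximizing.** Let $k=\lfloor n/(m+2M\Delta_n)\rfloor$, and now take the intervals of Lemma 5.1 for $(m,k,M)$. They lie in $[1,n]$. By (6.1), both $R=n-km$ and $k$ are $o(\tau n)$.

For $y\in\boldsymbol X^m$, let $\bar\mu(y)$ be the least multiple of $e^{-M}$ that is at least $\mu(y)+e^{-M}$. The number of possible functions $\bar\mu$ is at most $(e^M+2)^{|\boldsymbol X|^m}=e^{o(\tau n)}$. Given $x\in\boldsymbol X^n$, apply Lemma 5.1 with $F_i$ equal to $1$ at $x_{I_i}$ and to $e^{-M}$ elsewhere. This gives

$$\mu(x)\le2^k\prod_i\bar\mu(x_{I_i}).$$

From (6.2), $\bar\mu\le\mu+2e^{-M}$ and $\tau m\to\infty$, we get

$$\sum_y\bar\mu(y)e^{\tau\Phi(y)}\le e^{\tau m(p+3\varepsilon)}+2\le e^{\tau m(p+4\varepsilon)}.$$

Let $B_n=\{x\in\boldsymbol X^n\mid\Phi(x)\ge n(p+5\varepsilon)\}$. On $B_n$ we have $\sum_i\Phi(x_{I_i})\ge n(p+5\varepsilon)-R-kr$. Bound the supremum over $U$ by a sum over the functions $\bar\mu$ that arise from $U$. Then

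$$\sum_{x\in B_n}\sup_{\mu\in U}\mu(x)\le e^{o(\tau n)}\,2^k|\boldsymbol X|^R\,e^{-\tau[n(p+5\varepsilon)-R-kr]}\,e^{\tau km(p+4\varepsilon)}\le e^{-\varepsilon\tau n/2}.$$

By Markov's inequality,

$$P\Big(B_n\cap\big\{\sup_UL_n\ge e^{-\varepsilon\tau n/4}\big\}\Big)\le e^{-\varepsilon\tau n/4},$$

which is summable. Birkhoff's theorem shows that a.s. $B_n$ occurs for all large $n$. The Borel–Cantelli lemma completes the proof. ∎

### 6.4 Necessity in Theorems 3.2 and 3.3

In both theorems, failure of (a) implies $S\to\infty$. We may replace $s(\ell)$ by $\max\{s(\ell),\ell\}$, which only decreases $a$. Indeed, if $s(\ell)\ge\ell$ eventually, then $S$ eventually changes by a constant. Otherwise the new sums satisfy $S(\ell)-S(\ell/2)\ge1/2$ infinitely often, so $S$ and $S(2^n)^2-S(n)^2$ are both unbounded. In either case failure of (a) is preserved, and so is unboundedness of the latter sequence. From now on $S(y)\le1+\log y$.

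For large integers $u$, put

$$n_u=4^uu^3,\qquad S_u=S(2^u),\qquad N_u=\lceil S_u^2\rceil\le u^3,\qquad\varepsilon_u=300/S_u.$$

The terms of $S_u$ with $s(\ell)>4^u$ sum to at most $2^{-u}$. Hence

$$\sigma(L,J)\ge S_u-S(2L)-2^{-u}\qquad\text{for }J\ge2u.\tag{6.3}$$

Apply Lemma 5.4 to $w=1\cdots1$, with $|W|=1$, $L=N_u$ and the least $J$ such that $2^JL\ge n_u$. Then $J\ge2u$ and $2^JL<2n_u$. By (6.3), $\sigma\ge S_u/2$, so the right side of (5.3) is at most $(128+o(1))/S_u$. We obtain a stationary binary process $Z^u$, uniform on $N_u$ consecutive sites, with

$$\beta\le e^{-N_u/2}a,\qquad\Pr(Z^u_1=\dots=Z^u_{n_u}=1)\ge e^{-\varepsilon_un_u}.\tag{6.4}$$

Both counterexamples have the following form. The parameter space consists of two distinct i.i.d. laws $P$ and $Q$, together with finite sets $\Theta_u$ for infinitely many $u$. The sets $\Theta_u$ converge to $Q$, so the space is compact. Moreover, $\max_{\Theta_u}L_{n_u}\to\infty$ along every sample path.

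For each fixed $\theta$, the nonnegative supermartingale $L_n(\theta)$ is a.s. bounded. An MLE $\theta_{n_u}$ must therefore leave every finite set, and so it converges to $Q$ a.s. It remains to construct the sets $\Theta_u$.

**Theorem 3.2.** Let $\nu$ be Lebesgue measure on $[0,1)$ and $P=\nu^\infty$. Let $g_0=1/2$ on $[0,1/2)$ and $g_0=3/2$ elsewhere. Let $Q$ be i.i.d. with density $(1+g_0)/2$.

Divide $[0,1)$ into $2n_u$ equal intervals, and let $\Theta_u$ index the unions $A$ of $n_u$ of them. Put $g_{u,A}=1+3\varepsilon_u$ on $A$ and $g_{u,A}=1-3\varepsilon_u$ elsewhere. Given $Z^u$, draw the $X_t$ independently, from $g_{u,A}$ if $Z^u_t=1$ and from $g_0$ otherwise. These laws have $\beta\le a$ and are ergodic.

For $n\le N_u$, their densities are $\prod_i(g_{u,A}(x_i)+g_0(x_i))/2$. These converge uniformly to the density of $Q$ as $u\to\infty$, so the model is regular. The functions $1$, $g_0$ and $g_{u,A}$ form a compact set in the uniform norm. Proposition 3.1, with this set as $\boldsymbol Z$, gives (E).

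Any sample of size $n_u$ lies in one of the sets $A$. By (6.4), its likelihood ratio is at least

$$e^{-\varepsilon_un_u}(1+3\varepsilon_u)^{n_u}\ge e^{\varepsilon_un_u}\to\infty.$$

**Theorem 3.3.** For large integers $y$, the interval $[y,2^y]$ is covered by the two intervals $[2u^3,2^u]$ with $u=y$ and $u=\lfloor(y/2)^{1/3}\rfloor$. Since (a) fails, there is thus $\eta>0$ such that

$$S_u^2-S(2u^3)^2\ge\eta$$

for infinitely many $u$. If the sequence in (a) is unbounded, any $\eta$ can be used. Keep only these $u$. By (6.3) and $S_u\le1+u$, we have $\sigma(u^3,2u)\ge\eta/(3S_u)$ for large $u$.

Apply Lemma 5.4 with $L=u^3$ and $J=2u$ to an arbitrary $w\in\{0,1\}^{n_u}$. Since we can take $|W|\le4^u$, the last term of (5.3) is $O(u^{-2})=o(1/S_u)$. As $(\log2)^2/192>1/500$, the resulting process $Y^w$ satisfies

$$\Pr\big(Y^w_{[1,n_u]}=w\big)\ge2^{-n_u}\exp\Big(\frac{\eta n_u}{500S_u}\Big)\tag{6.5}$$

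for large $u$, uniformly in $w$.

Choose an integer $d$ with $d\eta/500\ge301$. In the unbounded case, take $\eta$ so large that $d=1$ works. Let $\boldsymbol X=\{0,1\}^d$, and let $P$ be i.i.d. uniform. Let $Q$ be i.i.d., with marginal the equal mixture of the uniform distribution and the point mass at $0$.

Let $\Theta_u$ index the $d$-tuples $(w_1,\dots,w_d)$ of binary words of length $n_u$. To each tuple assign the law of

$$X_t=Z^u_t\cdot(Y^{w_1}_t,\dots,Y^{w_d}_t),$$

where the $d+1$ processes are independent. The coefficient $\beta$ is subadditive over independent processes, so these laws have $\beta\le(d+1)e^{-N_u/2}a\le a$. They agree with $Q$ on $N_u$ consecutive sites, and hence converge to $Q$.

Finally, take the coordinate words of the sample as $(w_1,\dots,w_d)$. By (6.4) and (6.5), the likelihood ratio is at least $e^{n_u/S_u}\to\infty$. ∎

**Remark 6.1.** Whenever $S$ is unbounded, let $\mu_u$ be the law of $(Z^u_tY_t)$, where $Y$ is an independent fair coin sequence with law $P$. Then $\mu_u\in\mathscr A_a(\{0,1\})$, and $\mu_u$ converges to an i.i.d. law different from $P$. By (6.4), $L_{n_u}(\mu_u)\ge e^{-o(n_u)}$. This is the failure of exponential decay mentioned in Remark 3.2.
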